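\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\SG}{\mathcal{SG}^N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Lexicographic Power Index Satisfying the Transfer and Both Bicameral Postulates on Any Fixed Set of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shapley-Shubik index satisfies the transfer postulate and violates the bicameral postulate, while the normalized Banzhaf index does the opposite. We show that this conflict can be avoided. For every fixed finite set of players we construct a normalized index, positive for all non-null players, that satisfies the strict transfer postulate and preserves the power ratios inside a chamber under both the meet and the join of two chambers. It is built from the minimal winning coalitions, with priority to the smallest ones, and its parameters depend on the number of players. We also separate the power to win from the power to block. Under the transfer postulate, and for a fixed set of at least ten players, the Lexicographic Ranking based on Minimal winning coalitions (LRM) can be represented by an index that respects joins, but by none that respects meets. The opposite holds for the criticality-based ranking. Finally, with no bound on the number of players, we give one index that satisfies the bloc postulate and respects meets.\\

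\noindent
\textbf{keywords}: Simple Games, Power Index, Transfer Postulate, Bicameral Postulate, Desirability, Dual Game
\end{abstract}

\section{Introduction}\label{intro}

The \textit{desirability relation} \cite{Isbell58} compares two players of the same simple game, and a power index is usually expected to agree with it. Felsenthal, Machover and Zwicker \cite{FM95,FM98,FMZ98} put forward two further requirements, which compare different games. The \textit{transfer postulate} says that a player is not harmed by receiving voting rights from another player. It implies monotonicity with respect to desirability, and it rules out the donation and bloc paradoxes. The \textit{bicameral postulate} says that the ratio between the powers of two members of an assembly does not change when the approval of a second, disjoint assembly is also required (the \textit{meet} of two games). Its dual concerns the case where the approval of either assembly is enough (the \textit{join}).

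The classical indices force a choice between these requirements. Among the indices examined in \cite{FMZ98}, only the Banzhaf index \cite{Banzhaf65} satisfies the bicameral postulate, and only the Shapley-Shubik index \cite{Shapley54} avoids the bloc paradox. Kaniovski and Kurz \cite{KK18} likewise observe that none of the existing indices is immune to all the paradoxes. The problem disappears if powers need not sum to one, as the raw Banzhaf measure shows; see \cite{AV21,AV22} for a recent measure that is not normalized. For weighted games, \cite{FK14} gives an index that is immune to the bicameral meet paradox. The work closest to ours is by Felsenthal \cite{F16}, whose index only counts the winning coalitions of least size. It avoids the donation and bloc paradoxes and the one caused by adding a vetoer. However, it gives no power to a player who belongs to no such coalition, so it does not distinguish her from a null player.

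Aleandri, Fragnelli and Moretti \cite{AFM22} showed how to use all the minimal winning coalitions, as the Public Good and Deegan-Packel indices do \cite{H82,DP78}, without contradicting desirability. Their \textit{Lexicographic Ranking based on Minimal winning coalitions} (LRM) counts these coalitions by size, starting from the smallest. Applied to the dual game, it gives the \textit{criticality-based ranking} of \cite{ADFM21}. The LRM is only an ordering of the players. Here we ask whether its lexicographic principle can produce shares of power that obey the postulates above.

Our main result, Theorem \ref{thm:main}, says that it can. For every fixed finite set of players there is a normalized index that vanishes only on null players and satisfies the strict transfer postulate together with the bicameral postulates for both meets and joins. The index therefore also satisfies the strict desirability, bloc and blocker's share postulates. It is given by an explicit formula with three small parameters. It agrees with the LRM whenever the smallest minimal winning coalitions of two players differ in size or in number, and Felsenthal's index is its limit.

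The agreement with the LRM cannot be made complete, and the reason bears on a question raised in \cite{AFM22} about the relation between the power to win and the power to block. On a fixed set of at least ten players, an index that satisfies the transfer postulate and represents the LRM can respect joins but cannot respect meets. For the criticality-based ranking it is the other way round (Theorem \ref{thm:lrm} and Corollary \ref{cor:dual}).

As in \cite{AFM22}, these results refer to the class of all simple games on a given set of players, and the parameters depend on the size of this set. We do not know whether one real-valued index can do the same for all sizes at once. For that domain we prove less: one index satisfies the bicameral postulate for meets together with the bloc postulate (Theorem \ref{thm:dist}).

Section \ref{pre} fixes the notation and Section \ref{sec:post} presents the postulates. The index is constructed in Section \ref{sec:index}. Section \ref{sec:dual} deals with the LRM and its dual, Section \ref{sec:all} treats games of unbounded size, and Section \ref{sec:concl} concludes.

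\section{Preliminaries and notation}\label{pre}

Let $N$ be a set of $n$ players. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. A \textit{simple game} is a non-decreasing map $v:2^N\to\{0,1\}$ with $v(\varnothing)=0$ and $v(N)=1$, and $\SG$ is the class of these games. We denote by $\W^v$ the family of winning coalitions, i.e.\ those with $v(S)=1$, and by $\W^v_{\min}$ the family of \textit{minimal winning coalitions} (MWCs). A player is \textit{null} if she belongs to no MWC, and a \textit{vetoer} if she belongs to all of them. A game on a subset of $N$ is identified with the game on $N$ in which the other players are null. The \textit{dual} of $v$ is $v^*(S)=1-v(N\setminus S)$.

Player $i$ is at least as \textit{desirable} as player $j$, written $i\succeq j$, if $v(S+i)\ge v(S+j)$ for all $S\subseteq N\setminus\{i,j\}$. The strict and symmetric parts of $\succeq$ are $\succ$ and $\sim$.

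Let $i_s$ be the number of MWCs of size $s$ that contain $i$, and let $\theta_v(i)=(i_1,\dots,i_n)$. The LRM orders the players by comparing these vectors lexicographically. The criticality-based ranking of $v$ is the LRM of $v^*$ \cite[Proposition 3]{AFM22}.

The \textit{level} $s_i$ of a player $i$ is the least size of an MWC containing $i$, with $s_i=\infty$ if $i$ is null. For a non-null player, $\HH_i$ is the family of MWCs of size $s_i$ that contain $i$, and $h_i=|\HH_i|$. Thus $h_i$ is the first non-zero entry of $\theta_v(i)$, and $s_i$ is its position. We denote by $k=k(v)$ the least size of a winning coalition, by $\HH=\HH(v)$ the family of winning coalitions of size $k$, and by $m=|\HH|$ their number. The players of level $k$ are called \textit{leading}. The numbers $h_i$ of the leading players sum to $km$.

Two games $v$ and $w$ are \textit{disjoint} if no player is non-null in both. Their \textit{meet} is $v\wedge w=\min(v,w)$ and their \textit{join} is $v\vee w=\max(v,w)$. The MWCs of the join are those of $v$ and those of $w$. The MWCs of the meet are the unions of an MWC of $v$ and an MWC of $w$.

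\begin{definition}
A \emph{power index} is a map $\psi:\SG\to\mathbb{R}^N_{\ge0}$ that commutes with the permutations of $N$, satisfies $\sum_i\psi_i(v)=1$, and has $\psi_i(v)=0$ if and only if $i$ is null in $v$. It \emph{represents} a ranking if, in every game, $\psi_i(v)\ge\psi_j(v)$ holds exactly when $i$ is ranked at least as high as $j$.
\end{definition}

Felsenthal's index gives $h_i/(km)$ to each leading player and $0$ to the others, so it is not a power index in this sense.

\section{The transfer and bicameral postulates}\label{sec:post}

Let $i\neq j$. A game $v'\ne v$ arises from $v$ by a \textit{transfer from $j$ to $i$} if, for all $S\subseteq N\setminus\{i,j\}$,
\begin{align*}
v'(S)&=v(S), & v'(S+i+j)&=v(S+i+j),\\
v'(S+i)&\ge v(S+i), & v'(S+j)&\le v(S+j).
\end{align*}
A donation of weight from $j$ to $i$ in a weighted game is a transfer whenever it changes the game.

\begin{property}[Transfer (T) and Strict Transfer (ST)]\rm
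An index $\psi$ satisfies T if $\psi_i(v')\ge\psi_i(v)$ whenever $v'$ arises from $v$ by a transfer to $i$. It satisfies ST if the inequality is always strict.
\end{property}

\begin{property}[Bicameral Meet (BM)]\rm
For all disjoint games $v$ and $w$ there is $c>0$ such that $\psi_i(v\wedge w)=c\,\psi_i(v)$ for every player $i$ who is non-null in $v$.
\end{property}

\begin{property}[Bicameral Join (BJ)]\rm
For all disjoint games $v$ and $w$ there is $c>0$ such that $\psi_i(v\vee w)=c\,\psi_i(v)$ for every player $i$ who is non-null in $v$.
\end{property}

The \textit{added blocker postulate} of \cite{FM98} is the special case of BM in which $w$ has a single non-null player.

\begin{example}
Let $\W^v_{\min}=\{\{1,2\},\{1,3\}\}$ and $\W^w_{\min}=\{\{4\}\}$. The Shapley-Shubik index is $(\frac23,\frac16,\frac16,0)$ in $v$ and $(\frac5{12},\frac1{12},\frac1{12},\frac5{12})$ in $v\wedge w$. The ratio between players $1$ and $2$ moves from $4$ to $5$, so BM fails.
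\end{example}

It is convenient to change a game one coalition at a time. A pair of games $(v,v')$ is a \textit{step with coalition $S$} if $S\notin\W^v$ and $\W^{v'}=\W^v\cup\{S\}$. In this case $S\neq\varnothing,N$, the coalition $S+l$ is winning in $v$ for every $l\notin S$, and
\begin{equation}\label{eq:step}
\W^{v'}_{\min}=\big(\W^v_{\min}\setminus\{S+l: l\notin S\}\big)\cup\{S\}.
\end{equation}
The next proposition identifies T with the version for simple games of Young's coalitional monotonicity \cite{Young85}.

\begin{proposition}\label{prop:step}
A power index satisfies ST if and only if every step strictly raises the power of each member of its coalition and strictly lowers the power of each non-member. The same holds for T with weak inequalities.
\end{proposition}
\begin{proof}
A step with coalition $S$ is a transfer from any $j\notin S$ to any $i\in S$, and its reverse is a transfer from $i$ to $j$. This gives necessity.

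Conversely, let $v'$ arise from $v$ by a transfer to $i$, and let $u=\max(v,v')$. Adding the coalitions of $\W^{v'}\setminus\W^v$ in order of decreasing size leads from $v$ to $u$ by steps whose coalitions contain $i$. In the same way, one goes from $v'$ to $u$ by steps whose coalitions do not contain $i$. Hence $\psi_i(v)\le\psi_i(u)\le\psi_i(v')$. At least one step is made, so in the strict case one of the two inequalities is strict.
\end{proof}

\begin{remark}\label{rem:cons}
As is well known \cite{FM98}, ST implies several other postulates.
\begin{itemize}
\item \emph{Desirability.} If $i\succ j$, then $v$ arises by a transfer to $i$ from the game in which $i$ and $j$ are interchanged. So $\psi_i(v)>\psi_j(v)$. If $i\sim j$, the two powers are equal by invariance under permutations.
\item \emph{Bloc.} If $i$ annexes a non-null player $j$, the new game is $v'(S)=v(S+j)$ for $i\in S$ and $v'(S)=v(S-j)$ for $i\notin S$. This is a transfer to $i$, so $\psi_i(v')>\psi_i(v)$.
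\item \emph{Blocker's share.} If $i$ is a vetoer and $S$ is winning, then $v$ is reached from the unanimity game on $S$ by steps whose coalitions contain $i$. So $\psi_i(v)\ge1/|S|$.
\end{itemize}
\end{remark}

\section{A lexicographic power index}\label{sec:index}

Consider first the score $\sum_{T\in\W^v_{\min},\,T\ni i}t^{|T|}$. It gives the Public Good Index for $t=1$, and it represents the LRM for small $t>0$. A join leaves it unchanged, and a meet multiplies it by a factor that is common to the whole chamber. So its normalization satisfies BM and BJ. However, it does not satisfy T.

\begin{example}
Let $N=\{1,2,3,4\}$ and $\W^v_{\min}=\{\{1,2\}\}$, and make the step with coalition $\{1,3,4\}$. The share of player $1$ falls from $\frac12$ to $\frac{1+t}{2+3t}$, for every $t>0$.
\end{example}

The new coalition is large, so it adds too much to the total score. We therefore discount the contributions of its members, in a way that is not affected by meets and joins.

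\begin{definition}\label{def:conflict}
A coalition $Z$ with $|Z|\ge2$ is a \emph{conflict} if all its members have the same finite level $s$ and
\begin{itemize}
\item[(a)] no MWC of size $s$ contains $Z$;
\item[(b)] there are MWCs $E_l\supseteq Z-l$ of size $s$, one for each $l\in Z$, whose union contains no MWC of size less than $s$.
\end{itemize}
Let $j$ be non-null and $j\in T\subseteq N$. Let $U_j(T)$ be the union of $\{j\}$ and of all conflicts $Z$ with $j\in Z\subseteq T$. Let $d_j(T)$ be the number of MWCs of size $s_j$ that intersect $U_j(T)$. The \emph{weight} of $j$ in $T$ is
\[
\alpha_j(T)=\frac{h_j}{d_j(T)}\in(0,1].
\]
\end{definition}

Among the leading players, the conflicts are exactly the minimal coalitions that are contained in no member of $\HH$.

\begin{proposition}\label{prop:alpha}
The weights have the following properties.
\begin{itemize}
\item[(i)] If $T\in\HH_j$, then $\alpha_j(T)=1$.
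\item[(ii)] A step with coalition $S$ does not change $\alpha_j(T)$ if $|S|>s_j$. It does not increase $\alpha_j(T)$ if $|S|=s_j$ and $j\notin S$.
\item[(iii)] Let $v$ and $w$ be disjoint, $j\in T\in\W^v_{\min}$ and $T'\in\W^w_{\min}$. Then
\[
\alpha^{v\vee w}_j(T)=\alpha^{v\wedge w}_j(T\cup T')=\alpha^v_j(T).
\]
\item[(iv)] Let $S$ be losing and let $L$ be the set of its leading members. Then $\alpha_i(S)\ge h_i/m$ for all $i\in L$, and $\sum_{i\in L}\alpha_i(S)\le k-1$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) By condition (a), no conflict containing $j$ is a subset of $T$. So $U_j(T)=\{j\}$.

(ii) The weight $\alpha_j(T)$ is determined by $T$ and by the MWCs of size at most $s_j$. By \eqref{eq:step}, these do not change if $|S|>s_j$. If $|S|=s_j$ and $j\notin S$, the only change among them is that $S$ is added. Then $h_j$ is unchanged. A conflict containing $j$ is not a subset of $S$, so it remains a conflict. Hence $U_j(T)$ and $d_j(T)$ can only grow.

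(iii) In $v\vee w$, an MWC that contains a non-null player of $v$ is an MWC of $v$, and a union of MWCs of $v$ contains no MWC of $w$. So all the quantities in Definition \ref{def:conflict} are the same as in $v$.

Consider now $v\wedge w$, and put $k_1=k(v)$ and $k_2=k(w)$. A player of level $s$ in $v$ has level $s+k_2$ in the meet. Let $Q$ be a set of players of level $s$ in $v$. The MWCs of the meet that have size $s+k_2$ and intersect $Q$ are exactly the coalitions
\begin{equation}\label{eq:prod}
E\cup E',\qquad E\in\W^v_{\min},\quad |E|=s,\quad E\cap Q\ne\varnothing,\quad E'\in\HH(w).
\end{equation}
A non-empty union of such coalitions contains an MWC of the meet of size less than $s+k_2$ if and only if the union of their parts $E$ contains an MWC of $v$ of size less than $s$. Hence a set of non-null players of $v$ is a conflict of the meet if and only if it is a conflict of $v$.

Next, no conflict $Z$ of the meet has members in both chambers. Suppose that $a\in Z$ is non-null in $v$ and $b\in Z$ is non-null in $w$, and write their common level as $k_1+k_2+e$. Then $a$ has level $k_1+e$ in $v$, and $b$ has level $k_2+e$ in $w$. Take $E_a$ and $E_b$ as in condition (b). Since $b\in E_a$, the $v$-part of $E_a$ has size $k_1$. Since $a\in E_b$, the $w$-part of $E_b$ has size $k_2$. If $e>0$, these two parts form an MWC of size $k_1+k_2$, which contradicts (b). If $e=0$, the $v$-part of $E_b$ and the $w$-part of $E_a$ form an MWC of size $k_1+k_2$ that contains $Z$, which contradicts (a).

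So the set $U_j(T\cup T')$ in the meet equals the set $U_j(T)$ in $v$. By \eqref{eq:prod}, both $h_j$ and $d_j$ are multiplied by $|\HH(w)|$, and their ratio is unchanged.

(iv) The first claim holds because $d_i(S)\le m$. For the second, order $\HH$ uniformly at random. Call $i\in L$ \textit{chosen} if the first member of $\HH$ that intersects $U_i(S)$ contains $i$. This event has probability $h_i/d_i(S)=\alpha_i(S)$.

We claim that the set $C$ of chosen players lies in a member of $\HH$. Otherwise $C$ contains a conflict $Z$. Let $E$ be the first member of $\HH$ that intersects $Z$, and let $i\in Z$. The first member of $\HH$ that intersects $U_i(S)$ comes no later than $E$, because $Z\subseteq U_i(S)$. It contains $i$, so it intersects $Z$ and is therefore equal to $E$. Thus $Z\subseteq E$, which contradicts (a).

Hence $C\subseteq E\cap S$ for some $E\in\HH$. Since $S$ is losing, $|C|\le k-1$. Taking expectations gives the result.
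\end{proof}

A second correction is needed for a player who belongs to every member of $\HH$. Her share in Felsenthal's index stays at $1/k$ when a coalition of size $k$ containing her becomes winning, and we want it to increase. The recursion below is in the spirit of the potential of Hart and Mas-Colell \cite{HM89}.

Let $\mathcal{A}$ be a non-empty family of coalitions, all of size $r$. Put $\mathcal{A}_l=\{E\in\mathcal{A}:l\in E\}$ and $\mathcal{A}/l=\{E-l:E\in\mathcal{A}_l\}$. Define $Y(\{\varnothing\})=0$ and, for $r\ge1$,
\begin{equation}\label{eq:Y}
r\,Y(\mathcal{A})=\ln|\mathcal{A}|+\sum_{l}\frac{|\mathcal{A}_l|}{|\mathcal{A}|}\,Y(\mathcal{A}/l),
\end{equation}
where $l$ ranges over the players with $\mathcal{A}_l\neq\varnothing$. For two such families on disjoint sets of players, let $\mathcal{A}\times\mathcal{B}=\{E\cup E':E\in\mathcal{A},\,E'\in\mathcal{B}\}$.

\begin{proposition}\label{prop:Y}
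We have $Y(\mathcal{A}\times\mathcal{B})=Y(\mathcal{A})+Y(\mathcal{B})$. Moreover, in every simple game,
\begin{equation}\label{eq:Ymean}
\sum_{l\text{ leading}}\frac{h_l}{m}\big(Y(\HH_l)-Y(\HH)\big)=-\ln m .
\end{equation}
\end{proposition}
\begin{proof}
Let $r$ and $r'$ be the sizes of the members of $\mathcal{A}$ and $\mathcal{B}$. The first claim is clear if $rr'=0$, and otherwise we argue by induction on $r+r'$. The numbers $p_l=|\mathcal{A}_l|/|\mathcal{A}|$ sum to $r$, and the numbers $q_l=|\mathcal{B}_l|/|\mathcal{B}|$ sum to $r'$. Therefore
\begin{align*}
(r+r')\,Y(\mathcal{A}\times\mathcal{B})
&=\ln|\mathcal{A}|+\sum_l p_l\big(Y(\mathcal{A}/l)+Y(\mathcal{B})\big)\\
&\quad+\ln|\mathcal{B}|+\sum_l q_l\big(Y(\mathcal{A})+Y(\mathcal{B}/l)\big)\\
&=(r+r')\big(Y(\mathcal{A})+Y(\mathcal{B})\big).
\end{align*}
Since $Y(\{\{l\}\})=0$, it follows that $Y(\HH_l)=Y(\HH/l)$ for each leading player $l$. So \eqref{eq:Ymean} is \eqref{eq:Y} applied to $\HH$.
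\end{proof}

\begin{definition}\label{def:index}
Let $\kappa=1/(2n)$, $\gamma\ge0$ and $t>0$. The \emph{score} of a null player is $0$. The score of a non-null player $j$ is
\[
F_j(v)=\kappa^{s_j}\,g_j\sum_{T\in\W^v_{\min},\ T\ni j}\alpha_j(T)\,t^{|T|},\qquad\text{where } g_j=e^{\gamma Y(\HH_j)} .
\]
The \emph{lexicographic index} is $\lambda_j(v)=F_j(v)/F(v)$, where $F(v)=\sum_lF_l(v)$.
\end{definition}

\begin{example}
Take the game of \cite[Example 1]{AFM22}, with
\[
\W^v_{\min}=\{\{1,2\},\{1,3\},\{3,4\},\{2,4,5\},\{1,4,5\}\}.
\]
Players $1,\dots,4$ have level $2$, and player $5$ has level $3$. The conflicts are $\{1,4\}$, $\{2,3\}$ and $\{2,4\}$. The members of $\{2,4,5\}$ have weights $\frac12,\frac12,1$, and those of $\{1,4,5\}$ have weights $\frac23,\frac13,1$. Hence
\begin{gather*}
F_1=\kappa^22^\gamma\big(2t^2+\tfrac23t^3\big),\qquad F_2=\kappa^2\big(t^2+\tfrac12t^3\big),\qquad F_3=\kappa^22^\gamma\,2t^2,\\
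F_4=\kappa^2\big(t^2+\tfrac56t^3\big),\qquad F_5=\kappa^32^\gamma\,2t^3 .
\end{gather*}
For small $t$ the players are ranked in the order $1,3,4,2,5$, as in the LRM.
\end{example}

\begin{theorem}\label{thm:main}
Fix the player set $N$. There is $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0)$ and all sufficiently small $t>0$, the lexicographic index is a power index on $\SG$ that satisfies ST, BM and BJ. Moreover, $\lambda_i(v)>\lambda_j(v)$ whenever $s_i<s_j$, or $s_i=s_j<\infty$ and $h_i>h_j$.
\end{theorem}
\begin{proof}
The scores commute with permutations and are positive exactly for the non-null players. So $\lambda$ is a power index.

Let $v$ and $w$ be disjoint and let $j$ be non-null in $v$. In the join, $s_j$ and $\HH_j$ do not change. In the meet they become $s_j+k(w)$ and $\HH_j\times\HH(w)$. Propositions \ref{prop:alpha}(iii) and \ref{prop:Y} then give
\[
F_j(v\vee w)=F_j(v),\qquad
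F_j(v\wedge w)=F_j(v)\,\kappa^{k(w)}e^{\gamma Y(\HH(w))}\sum_{T'\in\W^w_{\min}}t^{|T'|}.
\]
The last factors do not depend on $j$. Hence BJ and BM hold for all values of the parameters.

The remaining claims consist of finitely many inequalities, since $\SG$ is finite. It is therefore enough to prove each of them for every small $\gamma>0$ and then for all small $t$. Asymptotic notation refers to $t\to0$ with $\gamma$ fixed. Each score is a polynomial in $t$ whose coefficients are continuous in $\gamma$, and $g_j=1$ when $\gamma=0$. By Proposition \ref{prop:alpha}(i),
\begin{equation}\label{eq:lead}
F_j=\kappa^{s_j}g_jh_j\,t^{s_j}+O(t^{s_j+1})
\end{equation}
for every non-null $j$. This proves the last assertion of the theorem.

For ST we use Proposition \ref{prop:step}. Let $(v,v')$ be a step with coalition $S$, and let $s=|S|$. Unprimed symbols refer to $v$ and primed symbols to $v'$. Since $S+l$ is winning in $v$ for $l\notin S$, we have $s\ge k-1$.

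\medskip\noindent\textit{The total score increases.} We show that
\begin{equation}\label{eq:incr}
F'_l-F_l=c_l\,t^s+O(t^{s+1}),
\end{equation}
where $c_l>0$ for $l\in S$ and $c_l=0$ for $l\notin S$.

Suppose first that $s_l<s$. Then $s_l$, $\HH_l$ and the weights of $l$ do not change, by \eqref{eq:step} and Proposition \ref{prop:alpha}(ii). The sum in Definition \ref{def:index} can only lose terms of degree $s+1$, and it gains the term of $S$ if $l\in S$. So $c_l=\kappa^{s_l}g_l\,\alpha_l(S)$ for $l\in S$, and $c_l=0$ otherwise.

Suppose now that $s_l\ge s$. Then $F_l$ and $F'_l$ are $O(t^s)$, and their coefficients of $t^s$ are given by \eqref{eq:lead}. If $l\notin S$, the MWCs of size $s$ containing $l$ are the same in both games, so $c_l=0$. If $l\in S$, their number grows by one. So $c_l=\kappa^s$ when $\gamma=0$, and $c_l>0$ for small $\gamma$.

This proves \eqref{eq:incr}. As $S\neq\varnothing$, we get $F'>F$ for small $t$.

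\medskip\noindent\textit{Non-members lose.} Let $j\notin S$. In $v$, the coalition $S+j$ wins and $S$ loses, so $s_j\le s+1$.

If $s_j\le s$, then $s_j$ and $\HH_j$ do not change and $j$ belongs to no new MWC. Her weights do not increase, by Proposition \ref{prop:alpha}(ii). Hence $F'_j\le F_j$.

If $s_j=s+1$, then $S+j\in\HH_j$, and this coalition is not minimal in $v'$. Both $F_j$ and $F_j'$ are $O(t^{s+1})$. When $\gamma=0$, the coefficient of $t^{s+1}$ falls from $\kappa^{s+1}h_j$ to $\kappa^{s+1}(h_j-1)$. Hence $F'_j<F_j$ for small $\gamma$ and $t$.

In both cases $F_j>0$ and $F'>F$, so $\lambda'_j<\lambda_j$.

\medskip\noindent\textit{Members gain if $s\le k$.} Let $i\in S$. By \eqref{eq:lead}, as $t\to0$ the share $\lambda_i$ tends to
\[
\lambda^0_i=\frac{g_ih_i}{\sum_{l\text{ leading}}g_lh_l}
\]
if $i$ is leading, and to $\lambda_i^0=0$ otherwise. It is enough to show that $\lambda_i^0$ increases.

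Let $a$ be the number of members of $\HH$ that contain $i$. When $\gamma=0$ we have $\lambda_i^0=a/(km)$. The new value is $1/(k-1)$ if $s=k-1$, and $(a+1)/(k(m+1))$ if $s=k$. This is a strict increase unless $s=k$ and $a=m$, and a strict increase persists for small $\gamma$.

If $s=k$ and $a=m$, then $\HH_i=\HH$ and $\HH'_i=\HH'$. By \eqref{eq:Ymean}, as $\gamma\to0$,
\[
\frac1{\lambda^0_i}=\sum_{l\text{ leading}}\frac{h_l}{m}\,e^{\gamma(Y(\HH_l)-Y(\HH))}=k-\gamma\ln m+O(\gamma^2).
\]
In $v'$ the same expansion holds with $m+1$ in place of $m$. So $\lambda_i^0$ increases for small $\gamma>0$.

\medskip\noindent\textit{Members gain if $s>k$.} Let $i\in S$. She is non-null in $v'$, so there is nothing to prove if she is null in $v$. Otherwise we must show that $F'_i/F_i>F'/F$. By \eqref{eq:lead} and \eqref{eq:incr}, the quantity $F'_i/F_i-1$ is positive and of exact order $t^{s-s_i}$, while $F'/F-1=O(t^{s-k})$. This settles the case $s_i>k$.

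Finally, let $i$ be leading. By Proposition \ref{prop:alpha}(iv),
\[
\lim_{t\to0}t^{k-s}\Big(\frac{F'_i}{F_i}-1\Big)=\frac{\alpha_i(S)}{h_i}\ge\frac1m .
\]
On the other hand,
\[
\lim_{t\to0}t^{k-s}\Big(\frac{F'}{F}-1\Big)=\frac{\sum_{l\in S}c_l}{\kappa^k\sum_{l\text{ leading}}g_lh_l}.
\]
When $\gamma=0$, a leading member of $S$ has $c_l=\kappa^k\alpha_l(S)$, and any other member has $c_l\le\kappa^{k+1}$. By Proposition \ref{prop:alpha}(iv), the second limit is then at most
\[
\frac{k-1+n\kappa}{km}<\frac1m .
\]
It remains below $1/m$ for small $\gamma$. Hence $\lambda_i'>\lambda_i$, which concludes the proof.
\end{proof}

\begin{remark}
Letting $t\to0$ and then $\gamma\to0$ gives Felsenthal's index. The formula does not involve the null players, so parameters that work for $n$ players work for all games with at most $n$ players. In particular, no finite collection of games can show that ST, BM and BJ are incompatible.
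\end{remark}

\section{Duality}\label{sec:dual}

The lexicographic index follows the first non-zero entry of $\theta_v(i)$. We now ask whether an index can follow the whole vector. The answer depends on which of the two bicameral postulates is required.

\begin{theorem}\label{thm:lrm}
Fix the player set $N$.
\begin{itemize}
\item[(i)] Some power index on $\SG$ represents the LRM and satisfies ST and BJ.
\item[(ii)] If $n\ge10$, no power index on $\SG$ represents the LRM and satisfies T and BM.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $b_r=t^{4^r}$. Give score $0$ to the null players, and give a non-null player $j$ the score
\[
G_j=b_{s_j}^2\,\big(h_j+\gamma h_j^2\big)\exp\Big(\sum_{r>s_j}j_r\,b_r\Big).
\]
Let $G=\sum_lG_l$ and $\psi_j=G_j/G$. As before, we choose $\gamma>0$ small and then $t$ small. The score $G_j$ is a function of $\theta_v(j)$. For small $t$, this function is strictly increasing in the lexicographic order on the finitely many vectors that occur. So $\psi$ is a power index that represents the LRM. A join does not change $\theta_v(j)$, so BJ holds.

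Consider a step with coalition $S$ of size $s$, and put $\eps=b_s$. Then $b_{s+1}=\eps^4$, and $b_r^2\ge\eps^{1/2}$ for $r<s$. By \eqref{eq:step}, entry $s$ of $\theta_v$ grows by one for the members of $S$. The only other changes are decreases in entry $s+1$. So the scores change as follows.
\begin{itemize}
\item A member $i$ with $s_i<s$ gains $(1+o(1))\,\eps\,G_i$, which is at least of order $\eps^{3/2}$.
\item A member $i$ with $s_i\ge s$ has $G_i=O(\eps^2)$, and her gain is of exact order $\eps^2$.
\item A non-member does not gain, and she loses $O(\eps^4)$.
\end{itemize}
Thus $G$ increases. Every non-member is non-null in $v$, so her share strictly decreases.

Suppose that $s>k$. Then $G$ is at least of order $\eps^{1/2}$, and
\[
\frac{G'}{G}-1\le(1+o(1))\,\eps\sum_{i\in S}\psi_i+O(\eps^{3/2}).
\]
Since $S$ is losing in $v$, some leading player lies outside $S$, and her share has a positive limit as $t\to0$. So the right-hand side is at most $(1-c)\eps$ for some $c>0$ and all small $t$. The relative gain of each non-null member is at least $(1+o(1))\eps$. Hence the share of every member increases.

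Suppose that $s\le k$. As $t\to0$, the shares tend to limits $\psi^0_l$ that are proportional to $h_l+\gamma h_l^2$ on the leading players and vanish on the others. For $\gamma=0$ this is Felsenthal's index. As in the proof of Theorem \ref{thm:main}, the only case left is $s=k$ with a member $i$ who belongs to all the coalitions of $\HH$. Then
\[
\frac1{\psi^0_i}=\frac{km+\gamma\sum h_l^2}{m+\gamma m^2}=k-\gamma V(\HH)+O(\gamma^2),
\qquad V(\HH)=\sum h_l\Big(1-\frac{h_l}{m}\Big),
\]
where the sums range over the leading players. The same expansion holds in $v'$, with $\HH'$ in place of $\HH$.

Let $x$ be the mean of the indicator vectors $1_E$ for $E\in\HH$. Then $V(\HH)=\sum_{E\in\HH}\|1_E-x\|^2$, and adding $S$ raises this quantity by $\frac{m}{m+1}\|1_S-x\|^2$. This is positive, because $S\notin\HH$ and $1_S$ is an extreme point of the cube. So $\psi_i^0$ increases for small $\gamma>0$. Property ST now follows from Proposition \ref{prop:step}.

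\medskip
(ii) Take ten players $1,\dots,6,a,b,c,z$ and the games with
\begin{gather*}
\W^{v}_{\min}=\{\{1,2\},\{3,4\},\{5,6\}\},\qquad
\W^{v'}_{\min}=\W^{v}_{\min}\cup\{\{1,3,5\},\{2,4,6\}\},\\
\W^w_{\min}=\{\{z,a\},\{z,b\},\{z,c\}\}.
\end{gather*}
Let $u=v\wedge w$ and $u'=v'\wedge w$. Suppose that $\psi$ represents the LRM and satisfies T and BM.

In $u$, each of the nine players $1,\dots,6,a,b,c$ belongs to exactly three MWCs, all of size $4$. So these players have the same power $p$, and $\psi_z(u)+9p=1$.

The game $u'$ is reached from $u$ by steps whose coalitions contain $z$. So $\psi_z(u')\ge\psi_z(u)$. By BM, the ratio between the power of $a$, $b$ or $c$ and that of $z$ is the same in $u$ and $u'$. Hence each of $a,b,c$ has power at least $p$ in $u'$.

In $u'$, the nine players still belong to three MWCs of size $4$ each. Each of $1,\dots,6$ belongs to three MWCs of size $5$, while each of $a,b,c$ belongs to only two. So each of $1,\dots,6$ has power greater than $p$. The total power in $u'$ then exceeds $\psi_z(u)+9p=1$, a contradiction.
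\end{proof}

If $v'$ arises from $v$ by a transfer from $j$ to $i$, then $(v')^*$ arises from $v^*$ by a transfer from $j$ to $i$. Duality also preserves the null players and exchanges meets with joins. So passing from $\psi$ to the index $v\mapsto\psi(v^*)$ preserves T and ST, and exchanges BM with BJ. This gives the following corollary.

\begin{corollary}\label{cor:dual}
Fix the player set $N$. Some power index on $\SG$ represents the criticality-based ranking and satisfies ST and BM. If $n\ge10$, no power index on $\SG$ represents this ranking and satisfies T and BJ.
\end{corollary}

In the same way, the dual of the index of Theorem \ref{thm:main} satisfies ST, BM and BJ. It gives priority to the smallest minimal blocking coalitions.

\section{Games of unbounded size}\label{sec:all}

If T is weakened to the bloc postulate and BJ is dropped, no parameters are needed. For $A\subseteq N$, let
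\[
D_v(A)=\min_{T\in\W^v}|T\setminus A|
\]
be the number of players that $A$ must recruit in order to win. Such distances underlie the orders of criticality of \cite{DFM16}. Shapley values of a related quantity, the cost of repairing a database, are studied in \cite{LK22}.

\begin{definition}
Let $r(v)$ be the Shapley value of the coalitional game $A\mapsto k(v)-D_v(A)$. The \emph{distance index} is $\delta(v)=r(v)/k(v)$.
\end{definition}

\begin{theorem}\label{thm:dist}
The distance index is a power index on every finite player set, and it is not affected by adding null players. It satisfies BM, and $i\succ j$ implies $\delta_i(v)>\delta_j(v)$. If $v'$ arises from $v$ by a transfer to $i$ and $k(v')\le k(v)$, then $\delta_i(v')\ge\delta_i(v)$. In particular, a player never loses by annexing another player.
\end{theorem}
\begin{proof}
The function $k(v)-D_v$ is non-decreasing, and it goes from $0$ at $\varnothing$ to $k(v)$ at $N$. So the shares are non-negative and sum to one. They clearly commute with permutations. A null player of $v$ has no effect on $D_v$, so she gets $0$ and does not affect the others. If $i$ belongs to an MWC $T$, her marginal contribution to $T-i$ is $1$, so $\delta_i(v)>0$.

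For disjoint games we have $D_{v\wedge w}=D_v+D_w$. By additivity of the Shapley value, $r_i(v\wedge w)=r_i(v)$ for every non-null player $i$ of $v$. This proves BM.

Let $i\succ j$ and $A\subseteq N\setminus\{i,j\}$. Replacing $j$ by $i$ in a winning coalition that contains $j$ but not $i$ keeps it winning. It follows that $D_v(A+i)\le D_v(A+j)$. The inequality is strict for some $A$, namely one for which $A+i$ wins and $A+j$ loses. The difference $r_i-r_j$ is a combination with positive coefficients of the numbers $D_v(A+j)-D_v(A+i)$, so $r_i>r_j$.

For $A\subseteq N-i$, let $D^0(A)$ be the minimum of $|T\setminus A|$ over the winning coalitions $T$ that do not contain $i$, with $D^0(A)=\infty$ if there are none. Let $D^1(A)$ be the minimum of $|T\setminus(A+i)|$ over those that contain $i$. Then
\[
D_v(A+i)=D^1(A),\qquad D_v(A)=\min\{D^0(A),\,D^1(A)+1\}.
\]
So the marginal contribution of $i$ to $A$ is $1$ if $D^1(A)<D^0(A)$, and $0$ otherwise. A transfer to $i$ cannot raise $D^1$ and cannot lower $D^0$. Hence $r_i(v')\ge r_i(v)$, and $\delta_i(v')\ge\delta_i(v)$ follows when $k(v')\le k(v)$.

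Finally, suppose that $i$ annexes $j$, and let $T\in\HH(v)$. If $j\notin T$, then $T$ wins in $v'$. If $j\in T$, then $(T-j)+i$ wins in $v'$. So $k(v')\le k(v)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

On any fixed set of players, the strict transfer postulate and the two bicameral postulates are compatible with normalization and with giving positive power to every non-null player. An index with all these properties can be built from the minimal winning coalitions alone, by giving lexicographic priority to the smallest ones. With at least ten players, the transfer postulate makes each of the two lexicographic rankings compatible with exactly one bicameral postulate: the LRM with joins, and the criticality-based ranking with meets.

Theorem \ref{thm:main} is a result about consistency. Its index is numerically close to Felsenthal's, and the players who are not leading receive very small shares. We leave three questions open. The first is whether one real-valued index satisfies ST, BM and BJ for all numbers of players at once. The second is whether these postulates can be met by a self-dual index. The third is whether power ratios can also be preserved inside every committee of an arbitrary compound game.

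\begin{thebibliography}{99}

\bibitem{AV21}
Abizadeh, A., Vetta, A. (2021) A recursive measure of voting power that satisfies reasonable postulates. arXiv:2105.03006.

\bibitem{AV22}
Abizadeh, A., Vetta, A. (2022) The blocker postulates for measures of voting power. arXiv:2205.08368.

\bibitem{ADFM21}
Aleandri, M., Dall'Aglio, M., Fragnelli, V., Moretti, S. (2021) Minimal winning coalitions and orders of criticality. \textit{Annals of Operations Research}. https://doi.org/10.1007/s10479-021-04199-6

\bibitem{AFM22}
Aleandri, M., Fragnelli, V., Moretti, S. (2022) Lexicographic ranking based on minimal winning coalitions. arXiv:2207.07302.

\bibitem{Banzhaf65}
Banzhaf, J. (1965) Weighted voting doesn't work: a mathematical analysis. \textit{Rutgers Law Review}, 19, 317-343.

\bibitem{DFM16}
Dall'Aglio, M., Fragnelli, V., Moretti, S. (2016) Orders of criticality in voting games. \textit{Operations Research and Decisions}, 26(2), 53-67.

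\bibitem{DP78}
Deegan, J., Packel, E.W. (1978) A new index of power for simple $n$-person games. \textit{International Journal of Game Theory}, 7, 113-123.

\bibitem{F16}
Felsenthal, D.S. (2016) A well-behaved index of a priori P-power for simple $n$-person games. \textit{Homo Oeconomicus}, 33, 367-381.

\bibitem{FM95}
Felsenthal, D.S., Machover, M. (1995) Postulates and paradoxes of relative voting power: a critical re-appraisal. \textit{Theory and Decision}, 38, 195-229.

\bibitem{FM98}
Felsenthal, D.S., Machover, M. (1998) The Measurement of Voting Power: Theory and Practice, Problems and Paradoxes. Edward Elgar.

\bibitem{FMZ98}
Felsenthal, D.S., Machover, M., Zwicker, W. (1998) The bicameral postulates and indices of a priori voting power. \textit{Theory and Decision}, 44, 83-116.

\bibitem{FK14}
Freixas, J., Kaniovski, S. (2014) The minimum sum representation as an index of voting power. \textit{European Journal of Operational Research}, 233(3), 739-748.

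\bibitem{HM89}
Hart, S., Mas-Colell, A. (1989) Potential, value, and consistency. \textit{Econometrica}, 57, 589-614.

\bibitem{H82}
Holler, M.J. (1982) Forming coalitions and measuring voting power. \textit{Political Studies}, 30, 262-271.

\bibitem{Isbell58}
Isbell, J.R. (1958) A class of simple games. \textit{Duke Mathematical Journal}, 25, 423-439.

\bibitem{KK18}
Kaniovski, S., Kurz, S. (2018) Representation-compatible power indices. \textit{Annals of Operations Research}, 264, 235-265. arXiv:1506.05963.

\bibitem{LK22}
Livshits, E., Kimelfeld, B. (2022) The Shapley value of inconsistency measures for functional dependencies. \textit{Logical Methods in Computer Science}, 18(2).

\bibitem{Shapley54}
Shapley, L.S., Shubik, M. (1954) A method for evaluating the distribution of power in a committee system. \textit{American Political Science Review}, 48, 787-792.

\bibitem{Young85}
Young, H.P. (1985) Monotonic solutions of cooperative games. \textit{International Journal of Game Theory}, 14, 65-72.

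\end{thebibliography}
\end{document}
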